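# APPROXIMATE NULLSPACE ITERATIONS WITH DIVERGENT STATE SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate nullspace iteration for a linear-quadratic optimization problem takes one state step, one adjoint step and one design step per cycle. We ask how badly the state solver may diverge if the whole iteration is to converge. The adjoint solver is assumed to be the transposed state solver, and the design preconditioner to be symmetric positive definite. For convex objectives with $n$ states, convergence at rate $\kappa<1$ forces every eigenvalue $g$ of the state iteration to avoid $(-\infty,-\kappa)$ and to satisfy
$$|g+\kappa|\le (1+\kappa)\big/\sin^2\frac{\pi}{4n+2}.$$
Both restrictions are sharp for every $n$, every $\kappa$ and any number of design variables. If $n$ is free, the possible eigenvalues are exactly the complex numbers outside $(-\infty,-1]\cup\{1\}$. For a given problem with positive definite reduced Hessian, a rank condition characterizes the solvers for which damping and an augmented Lagrangian term can produce convergence. An application to Helmholtz control is given.

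**Key words.** KKT systems, approximate nullspace iterations, one-shot methods, Chebyshev polynomials, augmented Lagrangians.

**AMS subject classifications.** 65F10, 65K05, 90C20, 93B55.

## 1. Introduction

Our subject is the quadratic program

$$\min_{x,p}\ \frac12\begin{pmatrix}x\\p\end{pmatrix}^{\!\top} H\begin{pmatrix}x\\p\end{pmatrix}+f_x^\top x+f_p^\top p,\qquad H=\begin{bmatrix}H_x&H_{xp}\\H_{px}&H_p\end{bmatrix}=H^\top,\tag{1.1}$$

$$\text{s.t. }\ C_xx+C_pp+c=0,\tag{1.2}$$

with state $x\in\mathbb R^n$ and design $p\in\mathbb R^m$. We assume throughout that $C_x$ is invertible and that the reduced Hessian $S$, obtained by eliminating $x$, is positive definite. The objective is *convex* if $H\succeq0$.

A solver for (1.2) is given by an invertible matrix $A$ which takes the place of $C_x$. We put

$$G:=I-A^{-1}C_x,\qquad W:=A^{-1}C_p,\qquad q(z):=\det(zI-G).$$

For fixed $p$, the solver converges exactly when the spectral radius $\rho(G)$ is below one. Ito, Kunisch, Schulz and Gherman [IKSG10] study the approximate nullspace iteration built from such a solver. With $A^\top$ as the adjoint solver and a symmetric design preconditioner $B\succ0$, it reads

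$$\begin{aligned}
\lambda^{k+1}&=\lambda^k-A^{-\top}(H_xx^k+H_{xp}p^k+C_x^\top\lambda^k+f_x),\\
p^{k+1}&=p^k-B^{-1}(H_{px}x^k+H_pp^k+C_p^\top\lambda^{k+1}+f_p),\\
x^{k+1}&=x^k-A^{-1}(C_xx^k+C_pp^{k+1}+c).
\end{aligned}\tag{1.3}$$

The error is propagated by $M:=I-R^{-1}K$, where

$$R:=\begin{bmatrix}0&0&A^\top\\0&B&C_p^\top\\A&C_p&0\end{bmatrix},\qquad K:=\begin{bmatrix}H_x&H_{xp}&C_x^\top\\H_{px}&H_p&C_p^\top\\C_x&C_p&0\end{bmatrix}.$$

We say that (1.3) converges if $\rho(M)<1$.

In [IKSG10] it is shown that $M^3=0$ for $A=C_x$ and $B=S$. Convergence persists if $A$ is close to $C_x$ and $B$ is close to the consistent Schur complement $S_A$, which is the reduced Hessian formed with $A$ instead of $C_x$. An experiment there shows that convergence of the three component iterations is not sufficient for $\rho(M)<1$.

A convergent state solver is also a standing hypothesis in the analysis of one-shot methods, see [Gri06, HG11, BHV24, FGK26]. The work closest to ours is that of Bock, Potschka, Sager and Schlöder [BPSS12]. For a related one-step method, they show by examples in four variables that contraction of the forward solver and contraction of the optimization method are only loosely connected. The qualitative observation that the two can part ways is theirs.

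We ask the quantitative question which this leaves open: *what does convergence of (1.3) force upon the state solver?* To our knowledge, neither a bound nor a characterization has been given. For convex objectives the answer is very asymmetric. An eigenvalue $g\le-1$ of $G$ can never be compensated. Positive eigenvalues can be compensated up to about $32n^2/\pi^2$. The exact limit comes from a Chebyshev polynomial and does not depend on $m$.

Section 2 proves the bound and its sharpness. It also constructs divergent solvers for which (1.3) with $B=S_A$ terminates finitely. Section 3 treats tracking problems, including an indefinite state equation. Section 4 passes to an arbitrary given objective, which is augmented by a penalty term. Section 5 contains exact examples.

## 2. Convergence results

We first reduce the eigenvalue problem for $M$ to the design space, as Griewank [Gri06] does for the piggy-back iteration. Let

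$$Z(z):=R(zI-M)=\begin{bmatrix}H_x&H_{xp}&(zI-G)^\top A^\top\\H_{px}&H_p+(z-1)B&zW^\top A^\top\\A(zI-G)&zAW&0\end{bmatrix}.\tag{2.1}$$

For $q(z)\neq0$ define

$$T(z):=\begin{bmatrix}-z(zI-G)^{-1}W\\I\end{bmatrix},\quad S(z):=T(z)^\top HT(z),\quad P(z):=(z-1)B+S(z).$$

Then $S(1)=S$ and $S(\infty)=S_A$. The symbol $\top$ never includes complex conjugation, while $*$ does.

**LEMMA 2.1.**

(i) *For $q(z)\ne0$, the matrix $P(z)$ is the Schur complement of the $(x,\lambda)$-block in $Z(z)$, and*
$$\det(zI-M)=q(z)^2\,\frac{\det P(z)}{\det B}.\tag{2.2}$$

(ii) *$R$ has exactly $n$ negative eigenvalues. If $z$ is real, $|z|>\rho(M)$ and $q(z)\ne0$, then $P(z)/z\succ0$.*

(iii) *If $G^\top\xi=g\xi$, then $Z(g)$ maps $(0,0,A^{-\top}\xi)$ to $(0,gW^\top\xi,0)$.*

**Proof.** Eliminating $x$ by the third row of (2.1) and $\lambda$ by the first row leaves $P(z)$. The $(x,\lambda)$-block has determinant $(-1)^n(\det A)^2q(z)^2$, and $\det R=(-1)^n(\det A)^2\det B$. This gives (i).

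For real $z$ with $q(z)\neq0$, the $(x,\lambda)$-block is symmetric and nonsingular and has a zero diagonal block of order $n$. It therefore has $n$ eigenvalues of each sign. The same holds for the corresponding block of $R$, whose Schur complement is $B$. Thus $R$ has $n+m$ positive and $n$ negative eigenvalues. On both half-lines $|z|>\rho(M)$, the matrix $Z(z)/z$ is nonsingular and tends to $R$ at infinity, so it has the inertia of $R$. Additivity of inertia under Schur complementation gives (ii).

Statement (iii) is read off from (2.1). □

The main estimate concerns a scalar rational function. We use two classical results.

* *Hermite–Hurwitz theorem* [Gan59, Ch. XV]. Let $\varphi(z)=\sum_{j\ge0}s_jz^{-j-1}$ be a real rational function whose reduced denominator has degree $d$. Then the Hankel matrix $(s_{i+j})_{i,j=0}^{d-1}$ is nonsingular, and its signature equals the Cauchy index of $\varphi$. This index is the number of real poles at which $\varphi$ jumps from $-\infty$ to $+\infty$, minus the number at which it jumps the other way.
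* *Riesz's lemma* [BE95, §5.1]. A real trigonometric polynomial $u$ of degree at most $\nu$ with $|u|\le1$ and $u(0)=1$ has no zero in $|\theta|<\pi/(2\nu)$.

We abbreviate
$$\Gamma_n:=1\big/\sin^2\frac{\pi}{4n+2}.$$

**LEMMA 2.2.** *Let $0\le\kappa<1$. Let $\varphi(z)=\sum_{j\ge0} s_jz^{-j-1}$ be a real rational function with $s_0=1$ and all poles in $|z|\le\kappa$. Assume that its Hankel matrices have at most $n$ negative eigenvalues, and that*

$$\varphi\le0\ \text{ on }(-\infty,-\kappa),\qquad \varphi\ge0\ \text{ on }(\kappa,\infty),\qquad (z-1)\varphi(z)\le1\ \text{ for }z>1.$$

*Then every zero $g\in\mathbb C$ of $\varphi$ satisfies $|g+\kappa|\le(1+\kappa)\Gamma_n$.*

**Proof.** The claim is trivial for $|g|\le\kappa$, so let $|g|>\kappa$. Write $\varphi=N/\Delta$ with coprime monic real polynomials of degrees $d-1$ and $d$. By the Hermite–Hurwitz theorem, the Cauchy index of $\varphi$ is at least $d-2n$.

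We first remove all but at most $2n$ zeros. The sign changes of $\varphi$ occur at points $t_0<t_1<\dots<t_{2r}$ of $[-\kappa,\kappa]$, each of which is a zero or a pole. The sign goes from negative to positive at the points of even index. Call $i\in\{1,\dots,r\}$ *removable* if $t_{2i-1}$ is a zero and $t_{2i}$ is a pole.

The point $t_0$ contributes at most $1$ to the Cauchy index. A pair $(t_{2i-1},t_{2i})$ contributes $1$ if $i$ is removable, and at most $0$ otherwise. Hence at least $d-1-2n$ indices are removable, and

$$\varphi(z)=\frac{N_1(z)}{\Delta_1(z)}\prod_{i\text{ removable}}\frac{z-t_{2i-1}}{z-t_{2i}},\qquad e:=\deg N_1\le2n,\quad \deg\Delta_1=e+1.$$

For $z>1$, each factor of the product is at least $1$, and $0<\Delta_1(z)\le(z+\kappa)^{e+1}$. Therefore

$$\frac{z-1}{z+\kappa}\prod_{N_1(\zeta)=0}\frac{|z-\zeta|}{z+\kappa}\le1\qquad(z>1),\tag{2.3}$$

where zeros are counted with multiplicity.

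Real zeros of $N_1$ outside $[-\kappa,\kappa]$ have even multiplicity, because $\varphi$ does not change sign there. So all zeros outside this interval can be listed in pairs $\zeta_j,\bar\zeta_j$, $j=1,\dots,l$, with $\zeta_1=g$. At most $2(n-l)$ zeros remain, and they lie in $[-\kappa,\kappa]$.

Now substitute

$$\frac{z-1}{z+\kappa}=\cos^2\theta,\qquad\frac{1+\kappa}{z+\kappa}=\sin^2\theta,\qquad0<\theta<\frac\pi2,$$

and set $\eta_j:=|\zeta_j+\kappa|/(1+\kappa)$. A zero in $[-\kappa,\kappa]$ contributes a factor of at least $\cos^2\theta$ to (2.3). For the other zeros,

$$\frac{|z-\zeta_j|}{z+\kappa}=\Big|1-\frac{\zeta_j+\kappa}{1+\kappa}\sin^2\theta\Big|\ge|1-\eta_j\sin^2\theta|.$$

It follows that

$$u(\theta):=(\cos\theta)^{2(n-l)+1}\prod_{j=1}^l(1-\eta_j\sin^2\theta)$$

satisfies $u^2\le1$ on $(0,\pi/2)$, and by symmetry and continuity everywhere. Its degree is at most $2n+1$, and $u(0)=1$. If $\eta_1>\Gamma_n$, then $u$ has a zero in $(0,\pi/(4n+2))$, which contradicts Riesz's lemma. □

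The removal step is an elementary counterpart of the factorization of generalized Nevanlinna functions in [DLLS00]. It is the reason why $m$ does not enter the following bound.

**THEOREM 2.3.** *Let $H\succeq0$, $B\succ0$ and $\rho(M)\le\kappa<1$. Then every eigenvalue $g$ of $G$ satisfies*

$$g\notin(-\infty,-\kappa)\qquad\text{and}\qquad|g+\kappa|\le(1+\kappa)\,\Gamma_n.\tag{2.4}$$

**Proof.** We may assume $|g|>\kappa$, so that $Z(g)$ is invertible. Let $G^\top\xi=g\xi$ with $\xi\ne0$. By lemma 2.1(iii), $v:=gW^\top\xi\neq0$. Scale $\xi$ so that $v^*B^{-1}v=1$. With $b:=(0,v,0)$ define

$$\varphi(z):=b^*Z(z)^{-1}b.$$

This rational function is real on the real axis, and its poles are eigenvalues of $M$. Lemma 2.1(iii) gives $Z(g)^{-1}b=(0,0,A^{-\top}\xi)$, and hence $\varphi(g)=0$.

With $y:=R^{-1}b$, the coefficients of $\varphi$ at infinity are $s_j=y^*RM^jy$. In particular $s_0=v^*B^{-1}v=1$. Since $RM=R-K$ is symmetric,

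$$s_{i+j}=(M^iy)^*R\,(M^jy).$$

By lemma 2.1(ii), the Hankel matrices of $\varphi$ thus have at most $n$ negative eigenvalues.

For real $z$ with $|z|>\kappa$ and $q(z)\neq0$, we have $\varphi(z)=v^*P(z)^{-1}v$. Convexity gives $P(z)\succeq(z-1)B$, and lemma 2.1(ii) gives the sign of $P(z)$. Taking inverses, we obtain

$$\varphi(z)\ge0\quad(z>\kappa),\qquad\varphi(z)\le\frac1{z-1}\quad(z>1\ \text{ or }\ z<-\kappa).$$

By continuity these inequalities also hold at zeros of $q$ in the stated ranges. In particular $\varphi$ has no zero in $(-\infty,-\kappa)$, which is the first assertion. The second follows from lemma 2.2. □

For one design variable we can describe the admissible spectra exactly. Recall that $(G,W)$ is *controllable* if $\operatorname{rank}[\,zI-G,\ W\,]=n$ for all $z\in\mathbb C$. Equivalently, the columns of $W,GW,G^2W,\dots$ span $\mathbb R^n$ [Kai80].

**THEOREM 2.4.** *Let $m=1$ and $0\le\kappa<1$. Let $A,C_x,C_p$ be given such that $G$ is invertible and $(G,W)$ is controllable. There exist $H\succeq0$ (with $S>0$) and $B>0$ such that $\rho(M)\le\kappa$ if and only if*

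$$(z-1)\,q(z)^2\le(z+\kappa)^{2n+1}\qquad\text{for all }z\in\mathbb R.\tag{2.5}$$

**Proof.** Let $\chi(z):=\det(zI-M)$, and suppose that $H\succeq0$ and $\rho(M)\le\kappa$. By (2.2), $\chi(z)\ge(z-1)q(z)^2$ on $\mathbb R$. For $z\ge\kappa$ we have $\chi(z)\le(z+\kappa)^{2n+1}$. For $z\le-\kappa$ we have
$$\chi(z)\le-(|z|-\kappa)^{2n+1}=(z+\kappa)^{2n+1}.$$
For $|z|\le\kappa$, the left side of (2.5) is nonpositive and the right side is nonnegative. Thus (2.5) is necessary.

Conversely, assume (2.5). The polynomial
$$N(z):=(z+\kappa)^{2n+1}-(z-1)q(z)^2$$
is nonnegative on $\mathbb R$ and has degree at most $2n$. Hence $N=N_1^2+N_2^2$ with real polynomials of degree at most $n$.

By controllability, the entries of $q(z)(zI-G)^{-1}W$ form a basis of the polynomials of degree less than $n$. Since $q(0)\ne0$, the entries of $q(z)T(z)$ form a basis of those of degree at most $n$. So $N_i=h_i^\top qT$ for suitable $h_i\in\mathbb R^{n+1}$.

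Take $H=h_1h_1^\top+h_2h_2^\top$ and $B=1$. Then $S(z)=N(z)/q(z)^2$. Hence $S=S(1)>0$, and (2.2) gives $\chi(z)=(z+\kappa)^{2n+1}$. □

Every monic real polynomial $q$ of degree $n$ with $q(1)\ne0$ arises from a controllable pair. Take its companion matrix $G$ and set $A=I$, $C_x=I-G$, $C_p=(0,\dots,0,1)^\top$, so that

$$(zI-G)^{-1}W=a(z)/q(z),\qquad a(z):=(1,z,\dots,z^{n-1})^\top.\tag{2.6}$$

**COROLLARY 2.5.** *Let $n,m\ge1$ and $0\le\kappa<1$. Each of the numbers $-\kappa$ and $(1+\kappa)\Gamma_n-\kappa$ is an eigenvalue of $G$ in some instance of these dimensions with $H\succeq0$, $B\succ0$ and $\rho(M)\le\kappa$. Thus both parts of (2.4) are sharp.*

**Proof.** It suffices to treat $m=1$. Further design variables can be added with zero columns in $C_p$ and identity blocks in $H$ and $B$, which only adds zero eigenvalues to $M$.

For $\kappa>0$, the polynomial $q(z)=(z+\kappa)^n$ satisfies (2.5). For $\kappa=0$, take $H=I$, $A=C_x$ and $B=S$, so that $G=0$ and $\rho(M)=0$ by (2.2). This settles the first number.

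For the second, let $q$ have the zeros

$$g_j:=\frac{1+\kappa}{\sin^2\theta_j}-\kappa>1,\qquad\theta_j:=\frac{(2j-1)\pi}{4n+2},\qquad j=1,\dots,n.$$

With $\tau^2=(z-1)/(z+\kappa)$ we get

$$\frac{(z-1)q(z)^2}{(z+\kappa)^{2n+1}}=\Big[\tau\prod_{j=1}^n\frac{\tau^2-\cos^2\theta_j}{\sin^2\theta_j}\Big]^2=\mathcal T_{2n+1}(\tau)^2,$$

where $\mathcal T_{2n+1}$ is the Chebyshev polynomial of the first kind. For $z\ge1$ we have $0\le\tau<1$, and the quotient is at most $1$. For $z<-\kappa$ we have $\tau>1$, the quotient is at least $1$, and its denominator is negative. On $[-\kappa,1]$, inequality (2.5) is clear from the signs. So (2.5) holds, and theorem 2.4 applies. □

**REMARK 1.** Convexity cannot be dropped from theorem 2.3. In the setting of theorem 2.4, every real polynomial of degree at most $2n$ equals $(qT)^\top H(qT)$ for some symmetric $H$. The choice $z^{2n+1}-(z-1)q(z)^2$ with $B=1$ gives $S>0$ and a nilpotent $M$, whether or not (2.5) holds.

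The extremal objectives above are allowed to have cross-terms, and $B$ is not tied to $S_A$. If the dimension is free, neither freedom is needed.

**THEOREM 2.6.** *Let $\Sigma\subset\mathbb C$ be a finite set containing neither $1$ nor a negative real number. Then there is an instance with*
$$m=1,\qquad H_x\succ0,\qquad H_p>0,\qquad H_{xp}=0,\qquad B=S_A$$
*in which every point of $\Sigma$ is an eigenvalue of $G$ and $M$ is nilpotent.*

**Proof.** Let $r_0(w):=\prod(1-gw)$, where $g$ runs over $\Sigma\cup\bar\Sigma$. Choose $b>r_0'(0)^2/4$ and put
$$r_1(w):=r_0(w)\,(1-r_0'(0)w+bw^2).$$
This real polynomial has no zero in $(-\infty,0]\cup\{1\}$, and $r_1(w)=1+O(w^2)$. For $l\in\mathbb N_0$ let

$$r(w):=r_1(w)\,(1-w^3/8)^l,\qquad U(w):=(1-w/2)\,r(w)^2.$$

We claim that for large $l$,

$$U<1\ \text{ on }(0,\infty),\qquad U>1\ \text{ on }(-\infty,0).\tag{2.7}$$

For $l=0$, the expansion $U=1-w/2+O(w^2)$ gives these inequalities on $0<|w|\le\delta$ for some $\delta\in(0,2)$. They persist there for all $l$. As $l\to\infty$, $U$ tends uniformly to $0$ on $[\delta,2]$ and uniformly to $\infty$ on $(-\infty,-\delta]$. Finally, $U\le0$ on $[2,\infty)$. This proves (2.7).

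Let $\nu:=\deg r$ and $\tilde q(z):=z^\nu r(1/z)$. This polynomial is monic and does not vanish at $0$ or $1$. By (2.7),

$$N(z):=z^{2\nu+1}-(z-\tfrac12)\tilde q(z)^2=z^{2\nu+1}\big(1-U(1/z)\big)$$

is positive for real $z\ne0$. Also $N(0)=\tilde q(0)^2/2>0$, and the leading term of $N$ is $z^{2\nu}/2$.

Use the realization (2.6) with $n=\nu+1$ and $q=z\tilde q$. For small $\varepsilon>0$, the polynomial $N-\varepsilon a^\top a$ is nonnegative and hence a sum of squares. Thus $N=a^\top H_xa$ with $H_x\succ0$. With $H_p=\frac12$ and $H_{xp}=0$ we obtain $S(z)=\frac12+N(z)/\tilde q(z)^2$, and therefore $S_A=1$. For $B=1$, formula (2.2) becomes

$$\det(zI-M)=z^2\big[(z-\tfrac12)\tilde q(z)^2+N(z)\big]=z^{2n+1}.\qquad\square$$

**COROLLARY 2.7.** *A number $g\in\mathbb C$ is an eigenvalue of $G$ in some convergent instance of (1.3) with $H\succeq0$ and $B\succ0$ if and only if $g\notin(-\infty,-1]\cup\{1\}$.*

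**Proof.** The value $1$ is excluded because $C_x$ is invertible, and $(-\infty,-1]$ is excluded by theorem 2.3. The values in $(-1,0)$ occur by corollary 2.5, and all others by theorem 2.6. □

## 3. Application to optimal control

The objectives of section 2 were fitted to the solver. We now show that a standard tracking objective can also compensate a divergent solver. After scaling, such an objective has

$$H_x=I,\qquad H_p=\mu I,\qquad H_{xp}=0,\qquad\mu>0.\tag{3.1}$$

The mechanism is over-relaxation of the design step.

**THEOREM 3.1.** *Assume (3.1), let $G$ be symmetric, and put $Q:=WW^\top/\mu$. If $0<\alpha<1$, $\alpha\rho(G)^2<1$ and*

$$\frac{1+\alpha}{\alpha}\,(G^2-I)\ \prec\ Q\ \prec\ \frac{1-\alpha}{1+\alpha}\,(I+G)^2,\tag{3.2}$$

*then (1.3) converges with $B=H_p/(1+\alpha)$.*

**Proof.** Suppose that $|z|\ge1$ and that $Z(z)$ annihilates a nonzero vector $(x,p,\lambda)$. With $\xi:=A^\top\lambda$, the first two rows of (2.1) give
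$$x=-(zI-G)\xi,\qquad\mu(z+\alpha)p=-(1+\alpha)zW^\top\xi.$$
Hence $\xi\ne0$, and we normalize $\|\xi\|_2=1$. The third row gives $(z+\alpha)(zI-G)^2\xi+(1+\alpha)z^2Q\xi=0$. Thus $z$ is a zero of the real cubic

$$\psi(z):=(z+\alpha)(z^2-2g_1z+g_2)+(1+\alpha)tz^2,$$

where $g_1=\xi^*G\xi$, $g_2=\|G\xi\|_2^2$ and $t=\xi^*Q\xi\ge0$.

Write $\psi=z^3+c_2z^2+c_1z+c_0$. By the Schur–Cohn test, all its zeros lie in the open unit disc if and only if
$$\psi(1)>0,\qquad\psi(-1)<0,\qquad|c_0|<1,\qquad D:=1-c_0^2-c_1+c_0c_2>0.$$
Here $c_0=\alpha g_2\in[0,1)$, and

$$\psi(1)=(1+\alpha)\big(\|(I-G)\xi\|_2^2+t\big)>0,\qquad-\psi(-1)=(1-\alpha)\|(I+G)\xi\|_2^2-(1+\alpha)t>0.$$

Moreover,

$$D=(1-g_2)\,\|(I+\alpha G)\xi\|_2^2+\alpha(1+\alpha)\,t\,g_2.\tag{3.3}$$

If $g_2<1$, the first term is positive and so is $D$. If $g_2\ge1$, then $\|(I+\alpha G)\xi\|_2^2\le(1+\alpha)^2g_2$, and (3.2) gives
$$D\ge(1+\alpha)g_2\big[\alpha t-(1+\alpha)(g_2-1)\big]>0.$$
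So all zeros of $\psi$ have modulus below one, a contradiction. □

Consider the Helmholtz equation $-\Delta x-k^2x=p$ on $(0,1)^d$ with homogeneous Dirichlet conditions and $k^2\ge d\pi^2$. Standard finite differences with meshsize $h$ and a Richardson solver give

$$C_x=-\Delta_h-k^2I,\qquad C_p=-I,\qquad A=aI,\qquad a:=4d/h^2.$$

As always, $C_x$ is assumed invertible. The smallest eigenvalue of $-\Delta_h$ is less than $d\pi^2$. Hence $G$ has an eigenvalue above $1$, and both the state and the adjoint solver diverge.

**COROLLARY 3.2.** *For this problem with objective (3.1), iteration (1.3) converges with $B=\frac34H_p$ whenever*

$$\frac{h^4}{8d^2}\le\mu\le\frac{h^2}{36\,d\,k^2}.\tag{3.4}$$

*For $B=H_p$, $B=S_A$ and $B=S$, it converges for no $\mu>0$.*

**Proof.** With $\varepsilon:=k^2/a$, the spectrum of $G$ lies in $(\varepsilon,1+\varepsilon)$. We have $Q=tI$ with $t=1/(\mu a^2)$. Condition (3.4) says that $9\varepsilon\le t\le\frac12$, so $\varepsilon\le\frac1{18}$. For $\alpha=\frac13$ we get $\alpha\rho(G)^2<1$ and

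$$4(G^2-I)\prec(8\varepsilon+4\varepsilon^2)I\preceq Q\preceq\tfrac12I\prec\tfrac12(I+G)^2.$$

Thus theorem 3.1 applies.

The matrices $H_p$, $S_A=(\mu+a^{-2})I$ and $S=\mu I+C_x^{-2}$ are functions of $G$ and are at least $\mu I$. On an eigenvector $\xi$ of $G$ with eigenvalue $g>1$, each acts as $\mu/(1+\alpha)$ for some $\alpha\in(-1,0]$. By (2.2), the associated three-dimensional block of $M$ has characteristic polynomial $\psi$ with $g_1=g$ and $g_2=g^2>1$. Formula (3.3) gives $D\le0$, so $\rho(M)\ge1$. □

## 4. Generalizations

Now let the objective (1.1) be arbitrary, subject only to $S\succ0$. For $\Omega\succeq0$ and $\beta>0$ we add to it the term

$$\frac\beta2\,(C_xx+C_pp+c)^\top\Omega\,(C_xx+C_pp+c).\tag{4.1}$$

This changes neither the solution nor the multiplier. It replaces $H$ by $H+\beta C^\top\Omega C$, where $C:=[\,C_x,\ C_p\,]$.

In [HG11], augmented Lagrangians serve as merit functions for a contractive solver. Here (4.1) enters the iteration itself. As in the recursive projection method [SK93], the correction is confined to the unstable invariant subspace, but it leaves the solver $A$ unchanged.

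We need a lemma on state feedback. Its step (a) is a variant of Kalman's return difference identity [Kal64], with the same argument $s$ in both factors.

**LEMMA 4.1.** *Let $(L,W)$ be a real controllable pair with $L$ invertible, and let $F(s):=(sI+L)^{-1}W$. There are real matrices $\Phi$ and $\Xi\succeq0$ such that $V:=I+\Phi F$ satisfies*

$$V(s)^\top V(s)=I+s\,F(s)^\top\Xi\,F(s),\tag{4.2}$$

*and such that the eigenvalues of $L+W\Phi$ are the moduli of the eigenvalues of $L$.*

**Proof.** Call $\Phi$ *admissible* for $(L,W)$ if (4.2) holds for some $\Xi\succeq0$. We make three observations.

(a) Suppose that
$$L^\top\Pi+\Pi^\top L+\Pi^\top WW^\top\Pi=0,\qquad\Pi+\Pi^\top\succeq0.\tag{4.3}$$
Then $\Phi=W^\top\Pi$ is admissible. Indeed, $W=(sI+L)F$ gives
$$V^\top V-I=F^\top\big[(sI+L)^\top\Pi+\Pi^\top(sI+L)+\Pi^\top WW^\top\Pi\big]F=sF^\top(\Pi+\Pi^\top)F.$$

(b) If $\Phi_1$ is admissible for $(L,W)$ and $\Phi_2$ for $(L+W\Phi_1,W)$, then $\Phi_1+\Phi_2$ is admissible for $(L,W)$. Indeed, $F=(sI+L+W\Phi_1)^{-1}WV_1$. Hence $V_2V_1=I+(\Phi_1+\Phi_2)F$, and (4.2) holds with $\Xi_1+\Xi_2$.

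(c) Let $U$ have full column rank with $U^\top L=L'U^\top$, and put $W':=U^\top W$. If $\Phi'$ is admissible for $(L',W')$, then $\Phi'U^\top$ is admissible for $(L,W)$, because $U^\top F=(sI+L')^{-1}W'$. This feedback leaves $L$ unchanged on the invariant subspace $\ker U^\top$. It therefore replaces the eigenvalues of $L'$ by those of $L'+W'\Phi'$ and keeps the others.

Feedback preserves controllability, and controllability implies $W'\ne0$ in (c). By (b) and (c), we may thus treat one negative eigenvalue or one conjugate pair at a time. It remains to solve (4.3) suitably in two cases, both with $Q:=WW^\top\ne0$.

If $L$ is a negative scalar, take $\Pi=-2L/Q$. Then (4.3) holds and $L+Q\Pi=|L|$.

Now let $L$ be a $2\times2$ matrix with nonreal eigenvalues, and let $J$ be a rotation by a right angle. Since $L$ has no real eigenvector, $x^\top JLx\ne0$ for all real $x\ne0$. We choose the direction of $J$ so that the symmetric part $Y$ of $JL$ is positive definite. From $JL=Y+\frac12(\operatorname{tr}L)J$ we get

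$$4\det L=4\det Y+(\operatorname{tr}L)^2.\tag{4.4}$$

Put $\delta:=\det Q\ge0$ and $\sigma:=\operatorname{tr}(QY)>0$. The matrix $QJ$ has trace zero and determinant $\delta$, so $(QJ)^2=-\delta I$. For $t\ge0$ define
$$L_t:=(I-tQJ)^{-1}(I+tQJ)L.$$
Then

$$\det L_t=\det L,\qquad\operatorname{tr}L_t=\frac{(1-t^2\delta)\operatorname{tr}L+2t\sigma}{1+t^2\delta}.$$

If $\delta=0$, the trace increases to infinity. If $\delta>0$, it equals $\operatorname{tr}L\cos\phi+(\sigma/\sqrt\delta)\sin\phi$ with $\phi=2\arctan(t\sqrt\delta)$. It then increases until it reaches $((\operatorname{tr}L)^2+\sigma^2/\delta)^{1/2}$. The eigenvalues of $QY$ are nonnegative, so $\sigma^2\ge4\delta\det Y$. By (4.4), the value reached is at least $2\sqrt{\det L}$.

In both cases there is a $t>0$ such that $L_t$ has the double eigenvalue $\sqrt{\det L}$, while $L_{t'}$ has nonreal eigenvalues for $0\le t'<t$. For those $t'$, the symmetric part of $JL_{t'}$ is definite. By continuity it is positive definite, and that of $JL_t$ is positive semidefinite.

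Hence $\Pi:=tJ(L+L_t)$ satisfies $\Pi+\Pi^\top\succeq0$. The definition of $L_t$ gives $L+Q\Pi=L_t$. Finally, the left side of the equation in (4.3) is the symmetric part of
$$\Pi^\top(L+L_t)=-t\,(L+L_t)^\top J\,(L+L_t),$$
which is zero. □

**THEOREM 4.2.** *Let $S\succ0$ and fix any $B_0\succ0$. Suppose that every eigenvalue $g$ of $G$ with $|g|\ge1$ satisfies*

$$\operatorname{rank}[\,gI-G,\ W\,]=n\qquad\text{and}\qquad|1-g|<2.\tag{4.5}$$

*Let $n_u$ be the number of these eigenvalues, counted with multiplicity. Then there is an $\Omega\succeq0$ of rank at most $n_u$ such that (1.3), applied to the problem augmented by (4.1) with $B=\beta B_0$, converges for all sufficiently large $\beta$.*

**Proof.** After a linear change of the design variable, $B_0=I$. Choose $U\in\mathbb R^{n\times n_u}$ of full rank with $U^\top G=G_uU^\top$, where $G_u$ carries the eigenvalues of modulus at least one. Put $L_u:=I-G_u$ and $W_u:=U^\top W$. Both $G_u$ and $L_u$ are invertible, and $(L_u,W_u)$ is controllable by (4.5).

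Let $F,\Phi,\Xi,V$ be given by lemma 4.1 for this pair, and set

$$\Omega:=A^{-\top}UG_u^{-\top}\,\Xi\,G_u^{-1}U^\top A^{-1}.$$

If $n_u=0$, take $\Omega=0$ and $V=I$.

With $s:=z-1$, a direct computation gives $CT(z)=sAG(zI-G)^{-1}W$. Hence $G_u^{-1}U^\top A^{-1}CT(z)=sF(s)$. By (4.2), the matrix $P$ of the augmented problem is

$$P_\beta(z)=\beta sI+S(z)+\beta s^2F^\top\Xi F=S(z)+\beta s\,V(s)^\top V(s),$$

where $S(z)$ refers to the original objective. By (2.2), the characteristic polynomial of the iteration tends to $(z-1)^m\hat q(z)^2$ as $\beta\to\infty$, where

$$\hat q(z):=q(z)\det V(s)=q(z)\,\frac{\det(sI+L_u+W_u\Phi)}{\det(sI+L_u)}.$$

The zeros of $\hat q$ are the eigenvalues of $G$ in the open unit disc, together with the numbers $1-|1-g|$ for the remaining eigenvalues $g$. By (4.5) these numbers lie in $(-1,1)$. So for large $\beta$, the iteration has $2n$ eigenvalues in the open unit disc which stay away from $1$, and $m$ eigenvalues which tend to $1$.

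For each of the latter, $q(z)\ne0$, and there is a unit vector $p$ with $P_\beta(z)p=0$. Since $V(0)^\top V(0)=I$,

$$\beta(z-1)=-\frac{p^*S(z)p}{p^*V(s)^\top V(s)p}=-p^*Sp+o(1).$$

As $S\succ0$, this implies $|z|<1$ for large $\beta$. □

**REMARK 2.** The rank condition in (4.5) is necessary. If it fails at $g$, lemma 2.1(iii) shows that $g$ is an eigenvalue of $M$ for every $H$ and $B$.

The disc in (4.5) cannot be replaced by a larger open set. If $|1-g|>2$, there is a $z_0>1$ with $|z_0-g|>z_0+1$. For $q=((z-g)(z-\bar g))^l$ with $l$ large, (2.5) fails at $z_0$ for every $\kappa<1$. For the controllable realization (2.6), no convex objective then gives convergence, whether augmented or not.

The restriction to the disc disappears if the solver may be damped, that is, if $A$ may be replaced by $A/\omega$ with $\omega>0$.

**COROLLARY 4.3.** *Let a problem (1.1, 1.2) with $S\succ0$ and an invertible $A$ be given. There exist $\omega>0$, $B\succ0$ and a term (4.1) for which the damped iteration converges if and only if*

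$$\operatorname{rank}[\,C_x-\ell A,\ C_p\,]=n\qquad\text{for all }\ell\in\mathbb C\text{ with }\operatorname{Re}\ell\le0.\tag{4.6}$$

**Proof.** The damped solver has the eigenvalues $g=1-\omega\ell$, where $\ell$ runs over the spectrum of $A^{-1}C_x$. The rank in (4.5) at $g$ equals the rank in (4.6) at $\ell$.

If $\operatorname{Re}\ell\le0$, then $|g|\ge1$ for every $\omega>0$, so (4.6) is necessary by remark 2. For small $\omega$, all $\ell$ with $\operatorname{Re}\ell>0$ give $|g|<1$, and all $\ell$ give $|1-g|<2$. Then (4.6) is sufficient by theorem 4.2. □

## 5. Examples

The following computations are exact and can be checked by hand.

The smallest extremal instance of corollary 2.5 has $n=m=1$ and $\kappa=0$:

$$\min_{x,p}\ \tfrac12(p-2x)^2\quad\text{s.t.}\quad-3x+p+c=0,\qquad A=B=1.$$

The state solver multiplies its error by $G=4=\Gamma_1$ in each step. Nevertheless,

$$M=\begin{bmatrix}-2&2&4\\6&-2&-4\\-4&2&4\end{bmatrix},\qquad M^2=\begin{bmatrix}0&0&0\\-8&8&16\\4&-4&-8\end{bmatrix},\qquad M^3=0.$$

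The iteration therefore ends after three steps, as it does with an exact solver and $B=S$.

For an instance with $B=S_A$ and without cross-terms, take (2.6) with $q(z)=z(z^2+\frac32)$, $H_p=0$ and

$$x^\top H_xx=\big(x_3-\tfrac32x_2\big)^2+\tfrac34\big(x_2-\tfrac32x_1\big)^2+\tfrac9{16}x_1^2.$$

Then $S_A=1$ and $a(z)^\top H_xa(z)=z^5-(z-1)(z^2+\frac32)^2$. With $B=1$, formula (2.2) gives $\det(zI-M)=z^7$, although $\rho(G)=\sqrt{3/2}$.

Table 5.1 evaluates the bound (2.4) on the positive real axis.

| $n$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| finite termination: maximum $\Gamma_n$ | 4 | 10.47 | 20.20 | 49.37 | 179.06 |
| convergence: supremum $2\Gamma_n-1$ | 7 | 19.94 | 39.39 | 97.75 | 357.13 |

TABLE 5.1. *Largest real eigenvalue of $G$ over all instances with $H\succeq0$ and $B\succ0$, for any $m$ (rounded).*

## 6. Conclusions

For iteration (1.3), with transposed adjoint solver and $B\succ0$, we have answered three questions.

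- *How badly may the state solver diverge?* For convex objectives its eigenvalues obey the sharp bounds (2.4). The only divergent modes that are fatal in every dimension are those with real eigenvalues $g\le-1$.
- *Does finite termination with $B=S_A$ require an accurate solver?* No. In a suitable strictly convex problem, the solver can have any finite set of eigenvalues outside $(-\infty,0)\cup\{1\}$.
- *Can a divergent solver be used for a given problem?* With damping and an augmented Lagrangian term, it can exactly when (4.6) holds. For the Helmholtz problem in the range (3.4), over-relaxing the design step is enough.

Theorem 4.2 uses the unstable left invariant subspace of $G$, and the convergence it provides is slow for large $\beta$. We have not determined the best rate attainable by augmentation, nor an analogue of the exact criterion (2.5) for several design variables.

## REFERENCES

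[BE95] P. Borwein and T. Erdélyi, *Polynomials and polynomial inequalities*, Springer, 1995.

[BHV24] M. Bonazzoli, H. Haddar, and T.-A. Vu, *On the convergence analysis of one-shot inversion methods*, arXiv:2404.07526, 2024.

[BPSS12] H.G. Bock, A. Potschka, S. Sager, and J.P. Schlöder, *On the connection between forward and optimization problem in one-shot one-step methods*, Constrained optimization and optimal control for partial differential equations, Springer Basel, 2012.

[DLLS00] A. Dijksma, H. Langer, A. Luger, and Yu. Shondin, *A factorization result for generalized Nevanlinna functions of the class $N_\kappa$*, Integral Equations Operator Theory **36** (2000), 121–125.

[FGK26] L. Fischer, N.R. Gauger, and L. Kusch, *One-shot optimization with additional inequality constraints*, arXiv:2606.02925, 2026.

[Gan59] F.R. Gantmacher, *The theory of matrices*, vol. 2, Chelsea, 1959.

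[Gri06] A. Griewank, *Projected Hessians for preconditioning in one-step one-shot design optimization*, Large-scale nonlinear optimization (G. Di Pillo and M. Roma, eds.), Springer, 2006, pp. 151–171.

[HG11] A. Hamdi and A. Griewank, *Reduced quasi-Newton method for simultaneous design and optimization*, Comput. Optim. Appl. **49** (2011), 521–548.

[IKSG10] K. Ito, K. Kunisch, V. Schulz, and I. Gherman, *Approximate nullspace iterations for KKT systems*, SIAM J. Matrix Anal. Appl. **31** (2010), 1835–1847. Statements are quoted from the preprint *Approximate nullspace iterations for KKT systems in model based optimization*.

[Kai80] T. Kailath, *Linear systems*, Prentice-Hall, 1980.

[Kal64] R.E. Kalman, *When is a linear control system optimal?*, J. Basic Engineering **86** (1964), 51–60.

[SK93] G.M. Shroff and H.B. Keller, *Stabilization of unstable procedures: the recursive projection method*, SIAM J. Numer. Anal. **30** (1993), 1099–1120.
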